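# Tail Index Estimation from Time-Aggregated Data: The Optimal Sample Fraction for Lévy Processes with Finite Variance

Claude

*Autonomous unpublished manuscript*

A Lévy process with two-sided jump tail $Cx^{-\alpha}(1+O(x^{-\beta}))$, $\alpha>2$, is observed over a span $T$ at step $\Delta\ge1$, where $\Delta=T^{\theta+o(1)}$ and $\theta<2/\alpha$. We show that the local minimax rate for the tail index is the larger of $T^{-\beta/(\alpha+2\beta)}$ and $T^{-1/2}(\Delta\log T)^{\alpha/4}$. We also construct a decompounded Hill estimator with a data-driven threshold, which needs no knowledge of $\Delta$ or of the parameters. If $\theta<2/(\alpha+2\beta)$ and Hall's second-order condition holds, it has the same limit law as the optimally tuned Hill estimator computed from the individual jumps. If $\theta>2/(\alpha+2\beta)$, it is asymptotically normal without bias, and at processes with a Brownian part it attains the local asymptotic minimax bound, constant included. By contrast, for symmetric processes and $\theta>(2-\beta)/(\alpha+2\beta)$, Hill's estimator applied to the increments loses a power of $T$ at every deterministic threshold in the range considered.

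*AMS subject classifications:* 62G32, 62M05, 60G51.

*Key words and phrases:* tail index, optimal sample fraction, time aggregation, decompounding, asymptotic efficiency.

## 1. INTRODUCTION

Let $L$ be a Lévy process with Lévy measure $\nu$, and suppose that $\bar\nu(x):=\nu\{y:|y|>x\}$ satisfies

$$\bar\nu(x)=Cx^{-\alpha}(1+O(x^{-\beta})),\qquad x\to\infty,\quad \alpha>2,\ \beta>0. \tag{1.1}$$

Write $\gamma=1/\alpha$ and $\sigma^2=\operatorname{Var}L_1$. The example to keep in mind is a log-price that moves by independent heavy-tailed steps at Poisson times, possibly with a Brownian part added. Some of our results use Hall's form of the second-order condition,

$$\bar\nu(x)=Cx^{-\alpha}\big(1+(D+o(1))x^{-\beta}\big),\qquad D\ne0. \tag{1.2}$$

If every jump in $[0,T]$ were recorded, one could use the estimator of Hill (1975), which averages $\log(|y|/u)$ over the jumps $y$ with $|y|>u$. There are about $k(u):=CTu^{-\alpha}$ such jumps. Under (1.2), as $u\to\infty$ and $k(u)\to\infty$, the estimator equals

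$$\gamma+\frac{\gamma Z_n}{\sqrt{k(u)}}+(B+o_p(1))u^{-\beta},\qquad B:=-\frac{D\beta}{\alpha(\alpha+\beta)}, \tag{1.3}$$

with $Z_n$ asymptotically standard normal (Hall, 1982; Goldie and Smith, 1987). The asymptotic mean squared error is smallest at

$$u_0:=(2\alpha\beta B^2CT)^{1/(\alpha+2\beta)},\qquad k_0:=k(u_0).$$

With this choice, $\sqrt{k_0}$ times the error converges in law to

$$N(b,\gamma^2),\qquad b:=\operatorname{sgn}(B)\,\gamma\sqrt{\alpha/(2\beta)}. \tag{1.4}$$

For an i.i.d. sample, Danielsson, de Haan, Peng and de Vries (2001) showed how two subsample bootstraps attain the limit (1.4) when all parameters are unknown. The data in their application are sums of price changes, however. Their stock returns are daily, and their more than 1.5 million currency quotes were reduced to 52,588 ten-minute returns. In our model such data are the increments

$$X_j:=L_{j\Delta}-L_{(j-1)\Delta},\qquad j=1,\dots,n,\quad T=n\Delta .$$

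Aggregation preserves $\alpha$ but changes the second-order term (Geluk, Peng and de Vries, 2000). As a result the optimal mean squared error of Hill's estimator can deteriorate as $\Delta$ grows. This is a standard argument for using high-frequency data (Dacorogna *et al.*, 2001; see also Danielsson and de Vries, 1997). It leaves open whether aggregation destroys the information or whether Hill's estimator merely fails to extract it.

Our aim is to settle this question in the model (1.1). The answer depends on

$$u_\Delta:=\sqrt{(\alpha-2)\sigma^2\Delta\log\Delta},\qquad k_\Delta:=k(u_\Delta). \tag{1.5}$$

The level $u_\Delta$ is where the tail of a long sum changes from Gaussian to Pareto (Nagaev, 1979). We construct an estimator from the increments alone that has the expansion (1.3) for thresholds down to $(1+o(1))u_\Delta$, when $\Delta$ grows like a power of $T$. Its optimal number of extremes is therefore

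$$\min(k_0,k_\Delta).$$

In particular, the limit (1.4) is retained as long as $k_0\le k_\Delta$, although each observation may then be the sum of polynomially many jumps. Conversely, at a process with a Brownian part, no estimator has local minimax risk below $\gamma^2/k_\Delta$. Finally, the threshold can be chosen from the data. The automatic choice loses nothing except at one critical growth exponent of $\Delta$, where it loses at most a logarithmic factor.

Earlier work on the sample fraction takes the law of the observations as given and adapts to its second-order term. See Drees and Kaufmann (1998), Carpentier and Kim (2015), Boucheron and Thomas (2015), Lederer, Sabourin and Taheri (2025), and the review of Belzile and Davison (2026). Recovery of $\nu$ at a fixed step was studied by Buchmann and Grübel (2003), Neumann and Reiß (2009) and Nickl and Reiß (2012). Belomestny (2010) estimates the index of the small jumps, and Duval (2014) studies compound Poisson processes as $\Delta\to\infty$. We know of no earlier minimax rate or efficiency bound for the index of the large jumps with a growing step.

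Several ingredients are borrowed. The logarithm of the empirical characteristic function is the usual tool for estimating $\nu$. Welsh (1986) and Gonçalves and Riedi (2005) read a tail index from the characteristic function near zero, and the latter use vanishing moments to discard its smooth part. Our threshold rule combines the crossing times of Drees and Kaufmann (1998), the difference statistic of Gomes and Oliveira (2001), and the two-level extrapolation of Danielsson *et al.* (2001). The new steps are the linearization that reaches $u_\Delta$ (Lemma 10) and the matching bound on the Fisher information (Theorem 2).

## 2. MAIN RESULTS

Fix $2<\alpha_1<\alpha_2$, $\beta>0$ and $K>1$. Let $\mathcal L$ be the class of Lévy processes with $\alpha\in[\alpha_1,\alpha_2]$, with $C,\sigma^2\in[1/K,K]$, and with

$$|x^\alpha\bar\nu(x)/C-1|\le Kx^{-\beta},\qquad x\ge1.$$

A member is *interior* if $\alpha_1<\alpha<\alpha_2$ and these conditions hold with some smaller $K$. Every process satisfying (1.1) is an interior member of such a class.

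Limits are taken as $n\to\infty$, with $\Delta=\Delta_n\ge1$. Unless it is called fixed, the process may vary with $n$ inside $\mathcal L$, so the conclusions are uniform. From Theorem 2 onwards we assume

$$\log\Delta/\log T\to\theta\in[0,2/\alpha). \tag{2.1}$$

For a varying process, $\alpha$ in conditions on $\theta$ means the limit of the indices, which is assumed to exist.

Put $\ell=\log n$ and $v=\sigma^2\Delta$. We consider thresholds in

$$\mathcal U_n:=\Big\{u>0:\ e^{\sqrt\ell}\le k(u)\le ne^{-\sqrt\ell},\quad \frac{u^2}{2v}\ge\log\frac n{k(u)}+\ell^{3/4}\Big\}. \tag{2.2}$$

The last condition says that a normal law with variance $v$ would exceed $u$ much less often than the jumps do.

We now define the estimator. Let $\bar X$ and $\hat v$ be the sample mean and variance, and put

$$\hat\varphi(t):=\frac1n\sum_{j=1}^ne^{it(X_j-\bar X)},\qquad \hat k(u):=\#\{j:|X_j-\bar X|>u\}.$$

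For a threshold $u$, set

$$r=u/\ell,\qquad s^2=\hat v+r^2,\qquad \tau=\ell^2/u,\qquad \eta=e^{-\sqrt\ell/4}\sqrt{\hat k(u)/n},\qquad J=\lceil\log\ell\rceil .$$

Let $Ig$ be the polynomial of degree at most $2J$ that agrees with $g$ at the points $t_j=j/(Ju)$, $|j|\le J$. Let $\Pi$ be the projection of $\mathbb C$ onto the disc $\{|z|\le\eta\}$, and let $R(z):=\log(1+\Pi z)-\Pi z$. Logarithms are principal. We estimate the characteristic exponent by

$$\hat\Psi:=\hat P+z+R(z),\qquad\text{where}\quad \hat P:=I[\log\hat\varphi],\quad z:=\hat\varphi\,e^{-\hat P}-1. \tag{2.3}$$

Where $|z|\le\eta$, this is a logarithm of $\hat\varphi$. Elsewhere it is essentially linear in $\hat\varphi$. This allows us to use frequencies at which the characteristic function is smaller than its sampling error.

Next define

$$H(t):=\frac{\sin ut}{\pi t}e^{-s^2t^2/2},\qquad \mathcal Kg:=-\int_{-\tau}^{\tau}(g-Ig)(t)H(t)\,dt .$$

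The *decompounded Hill estimator* is

$$\hat\gamma(u):=\frac1{\hat N_1}\int_1^n\hat N_\lambda\,\frac{d\lambda}\lambda,\qquad \hat N_\lambda:=n\operatorname{Re}\mathcal K[\hat\Psi(\cdot/\lambda)]. \tag{2.4}$$

Here $\hat N_\lambda$ estimates a smoothed count of the unobserved jumps larger than $\lambda u$. With the actual counts in its place, (2.4) would be Hill's estimator, apart from the cutoff at $n$. Whenever a formula is undefined, the estimator may be given any value.

**THEOREM 1.** *Let the process belong to $\mathcal L$. Let $u_n$ be deterministic, and let $\hat u$ be a possibly random threshold with $P(\hat u\in\mathcal U_n)\to1$ and $\hat u/u_n\to1$ in probability. Then*

$$\hat\gamma(\hat u)=\gamma+\frac{\gamma Z_n}{\sqrt{k(u_n)}}+B_nu_n^{-\beta},\qquad Z_n\xrightarrow{d}N(0,1),\quad B_n=O_p(1).$$

*For a fixed process satisfying* (1.2), *$B_n\to B$ in probability.*

*Remark 1.* The step $\Delta$ enters only through $\mathcal U_n$. Under (2.1) this set is an interval $[u_-,u_+]$ with $u_-=T^{\theta/2+o(1)}$ and $u_+=T^{1/\alpha+o(1)}$, and $u_-\sim u_\Delta$ if $\theta>0$. This is shown in the proof of Theorem 4. Under (1.2), the threshold in $\mathcal U_n$ with the smallest asymptotic mean squared error is therefore asymptotic to $\max(u_0,u_\Delta)$.

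The next theorem shows that the restriction to thresholds above $u_\Delta$ reflects a real loss of information.

**THEOREM 2.** *Let $L$ be a fixed interior member of $\mathcal L$ with a nonzero Brownian part, let* (2.1) *hold with $\theta>0$, and let $M>0$. For large $n$ there are processes $L^h\in\mathcal L$, $|h|\le M$, with $L^0=L$, variance $\sigma^2$, tail constant $C+o(1)$ and index $1/\gamma_h=\alpha+h/\sqrt{k_\Delta}$, such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{|h|\le M}E_h\min\{k_\Delta(\tilde\gamma-\gamma_h)^2,M^2\}\ \ge\ \frac{\gamma^2}{1+\pi^2\alpha^2/M^2}.$$

*The infimum is over all estimators based on $X_1,\dots,X_n$.*

Put

$$\kappa_n:=\min\big\{T^{2\beta/(\alpha+2\beta)},\ T(\Delta\log T)^{-\alpha/2}\big\}.$$

**COROLLARY 3.** *Suppose that $\mathcal L$ has an interior member with index $\alpha$ and a nonzero Brownian part, and that* (2.1) *holds. Let $\mathcal L_n$ consist of the members of $\mathcal L$ whose index is within $1/\log T$ of $\alpha$. Then the minimax rate over $\mathcal L_n$ is $\kappa_n^{-1/2}$. That is, some estimator has error $O_p(\kappa_n^{-1/2})$ uniformly over $\mathcal L_n$, and for some $c>0$*

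$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{L\in\mathcal L_n}P\big(\sqrt{\kappa_n}\,|\tilde\gamma-\gamma(L)|>c\big)\ge c .$$

It remains to choose the threshold from the data. We first estimate the range (2.2). Let $\hat u_+:=\inf\{u:\hat k(u)\le2e^{\sqrt\ell}\}$, and let $\hat u_-$ be the supremum of those $u<\hat u_+$ for which

$$\hat k(u)>\tfrac12ne^{-\sqrt\ell}\qquad\text{or}\qquad \frac{u^2}{2\hat v}<\log\frac n{\hat k(u)}+2\ell^{3/4}. \tag{2.5}$$

Then we look for bias inside this range. For $i=1,2$, define

$$S(u):=\sqrt{\hat k(u)}\,\Big|1-\frac{\hat\gamma(2u)}{\hat\gamma(u)}\Big|,\qquad \hat u_i:=\sup\{u\in[\hat u_-,\hat u_+/2]:S(u)\ge\ell^{\,i}\}.$$

If the set defining $\hat u_2$ is empty, put $\hat u:=\hat u_-$. Otherwise put

$$\hat\alpha:=\frac1{\hat\gamma(\hat u_1)},\qquad \hat\beta:=\frac{\log\ell}{\log(\hat u_1/\hat u_2)}-\frac{\hat\alpha}2,\qquad \hat u:=\frac{\hat u_1^2}{\hat u_2}\Big(\frac{2\hat\beta}{\hat\alpha(1-2^{-\hat\beta})^2}\Big)^{1/(\hat\alpha+2\hat\beta)}. \tag{2.6}$$

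The estimator $\hat\gamma(\hat u)$ is a function of $X_1,\dots,X_n$ alone.

**THEOREM 4.** *Assume* (2.1), *and put $\theta_*=2/(\alpha+2\beta)$.*

(i) *If $\theta<\theta_*$ and the process is fixed and satisfies* (1.2), *then $\hat u/u_0\to1$ in probability and*

$$\sqrt{k_0}\,(\hat\gamma(\hat u)-\gamma)\xrightarrow{d}N(b,\gamma^2).$$

(ii) *If $\theta>\theta_*$ and the process belongs to $\mathcal L$, then $\hat u/u_\Delta\to1$ in probability and*

$$\sqrt{k_\Delta}\,(\hat\gamma(\hat u)-\gamma)/\gamma\xrightarrow{d}N(0,1).$$

(iii) *If $\theta=\theta_*$ and the process is fixed and satisfies* (1.2), *then $\hat\gamma(\hat u)-\gamma=O_p(\ell^2\kappa_n^{-1/2})$.*

**COROLLARY 5.** *In the setting of Theorem* 2, *let $\theta>\theta_*$. Then $\hat\gamma(\hat u)$ is locally asymptotically minimax: for every $M$,*

$$\limsup_{n\to\infty}\ \sup_{|h|\le M}E_h\min\{k_\Delta(\hat\gamma(\hat u)-\gamma_h)^2,M^2\}\le\gamma^2 .$$

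For comparison, let $\gamma^H(u)$ be Hill's estimator applied to the increments, that is, the average of $\log(|X_j|/u)$ over $|X_j|>u$.

**PROPOSITION 6.** *Let $L\in\mathcal L$ be fixed and symmetric, and let* (2.1) *hold with $\theta>(2-\beta)/(\alpha+2\beta)$. There is $c>0$ such that, for every deterministic sequence $u_n\in\mathcal U_n$,*

$$\liminf_{n\to\infty}P\Big(|\gamma^H(u_n)-\gamma|\ge c\,(\Delta^{\alpha/2}/T)^{2/(\alpha+4)}\Big)\ge\tfrac12 .$$

*This lower bound on the error exceeds $\kappa_n^{-1/2}$ by a positive power of $T$.*

## 3. PROOFS

Throughout, $c$ denotes a positive constant that may change from line to line. We write $\Lambda_n$ for any bound of the form $\exp(c(\log\ell)^2)$, and $\varepsilon_n$ for any bound of the form $O(\exp(-\ell^{c}))$. Thus $\Lambda_n\varepsilon_n$ and positive powers of $\varepsilon_n$ are again of type $\varepsilon_n$. Up to the end of the proof of Theorem 1, all bounds hold for large $n$, uniformly in $\mathcal L$, in $u\in\mathcal U_n$ and in $\lambda\in[1,n]$.

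Let $Y_j=X_j-EX_j$, $Y=Y_1$ and $G(y)=P(|Y|>y)$. The characteristic function of $Y$ is $\varphi=e^\Psi$, where

$$\Psi(t)=-\tfrac12\Delta\sigma_0^2t^2+\Delta\int(e^{itx}-1-itx)\,\nu(dx)$$

and $\sigma_0^2$ is the Brownian variance. Put $q(y)=k(y)/n=C\Delta y^{-\alpha}$, $q=q(u)$, $k=k(u)$ and $\delta=\ell^{-1/3}$. The variable $Z$ is standard normal and independent of everything else, and $E_Z$ integrates over $Z$ only.

Since $\bar\nu(x)\le Kx^{-2}$, we have for all $x>0$

$$\bar\nu(x)\le cx^{-\alpha},\qquad \bar\nu(x)=Cx^{-\alpha}(1+D(x)x^{-\beta})\quad\text{with }|D(x)|\le c. \tag{3.1}$$

From (2.2) and $\Delta\ge1$,

$$q+n^{-1/2}\le2\sqrt q\,e^{-\sqrt\ell/2},\qquad \log u\ge c\sqrt\ell,\qquad v\le u^2\ell^{-3/4}. \tag{3.2}$$

Let $a=\log(1/q)+\ell^{3/4}\le2\ell$ and $A:=u^2/(2(v+3r^2))$. Then $A\ge a/(1+6a/\ell^2)\ge a-24$. Since $\delta a=o(\ell^{3/4})$ and $\delta^2a\ge\ell^{1/12}$,

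$$e^{-(1-2\delta)^2A}\le\varepsilon_nq,\qquad e^{-\delta^2A/4}\le\varepsilon_n. \tag{3.3}$$

Put $w=u/\ell^2$ and write $Y=V+W-m$, where $W$ is the sum of the jumps of modulus greater than $w$ and $m=EW$. The number of these large jumps is Poisson with mean $\Delta\bar\nu(w)\le\Lambda_nq$, and $|m|\le\Lambda_nqu\le\delta u/2$. The variable $V$ is centered and independent of them.

A centered infinitely divisible variable $V'$ with variance at most $v'$ and jumps bounded by $w$ satisfies $\log Ee^{xV'}\le v'(e^{|x|w}-1-|x|w)/w^2$. It therefore obeys Bernstein's inequality,

$$P(|V'|>y)\le2\exp\big(-y^2/(2(v'+wy))\big). \tag{3.4}$$

If $v'\le v+2r^2$ and $y=xu$ with $x\le1$, the right side is at most $2e^{-x^2A}$.

The first lemma contains a uniform version of Nagaev's approximation.

**LEMMA 7.** (i) *Uniformly in $y\ge(1-\delta)u$, we have $G(y)=(1+o(1))q(y)+O(\varepsilon_nq)$.*

(ii) *If $v/\lambda^2+\varrho^2\le v+2r^2$, then $P(|Y/\lambda+\varrho Z|>u)\le\Lambda_nq$.*

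*Proof.* (i) The event of no large jump contributes at most $P(|V|>(1-2\delta)u)\le\varepsilon_nq$. Two or more large jumps have probability at most $(\Lambda_nq)^2\le\varepsilon_nq$. Exactly one contributes

$$e^{-\Delta\bar\nu(w)}\,\Delta\int_{|x|>w}P(|x+V-m|>y)\,\nu(dx).$$

Since $P(|V-m|>\delta u)\le\varepsilon_n$, this lies between $(1-\varepsilon_n)\Delta\bar\nu(y+\delta u)$ and $\Delta\bar\nu(y-\delta u)+\varepsilon_nq$. Now use (3.1).

(ii) A large jump occurs with probability at most $\Lambda_nq$. If none occurs, apply (3.4) and (3.3) to $V/\lambda+\varrho Z$. ∎

Let $\varphi_n$ be the empirical characteristic function of the $Y_j$. Put

$$\mathcal E(F):=\#\{j:Y_j\in F\}-nP(Y\in F),\qquad e_n(y):=\mathcal E(\{x:|x|>y\}).$$

**LEMMA 8.** *There are events $\Omega_n$ with $P(\Omega_n)\to1$ on which $|\bar Y|\le\sqrt v/\ell$, $|\hat v-v|\le v/(2\ell^2)$, and*

$$\sup_{|t|\le\ell^2/\sqrt v}|\varphi_n(t)-\varphi(t)|\le c\sqrt{\ell/n},\qquad |\mathcal E(F)|\le c\sqrt{\ell nP(Y\in F)}+c\ell \tag{3.5}$$

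*for every complement $F$ of an interval. On $\Omega_n$,*

$$v+r^2/2\le s^2\le v+2r^2,\qquad \hat k(u)\sim k,\qquad \eta\sim\sqrt q\,e^{-\sqrt\ell/4}. \tag{3.6}$$

*Proof.* Fix $\alpha'$ with $2<\alpha'<\min(\alpha_1,3)$. Rosenthal's inequality gives $E|Y|^{\alpha'}\le cv^{\alpha'/2}$. The bounds on $\bar Y$ and $\hat v$ follow from the inequalities of Chebyshev and of von Bahr and Esseen.

When these bounds hold, $\varphi_n-\varphi$ has Lipschitz constant $O(\sqrt v)$. Hoeffding's inequality on a grid of mesh $(nv)^{-1/2}$ then gives the first part of (3.5). For the second part it suffices to treat half-lines. Pass to uniform variables by the quantile transform, apply Bernstein's inequality at the levels $i/n$, and use monotonicity in between.

The first claim in (3.6) holds because $r^2\ge v/\ell^2$. The others follow from $|\bar Y|\le\delta u$, Lemma 7(i) and (3.5). ∎

The next two lemmas are deterministic statements on $\Omega_n$. They use the identity

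$$\int_{\mathbb R}e^{itx}\,\frac{\sin ut}{\pi t}\,e^{-\varrho^2t^2/2}\,dt=P(|x+\varrho Z|\le u). \tag{3.7}$$

Let $N_\lambda:=n\operatorname{Re}\mathcal K[\Psi(\cdot/\lambda)]$.

**LEMMA 9.** (i) *There are real numbers $\omega_j$ with $\sum_j|\omega_j|\le\varepsilon_nq$ such that*

$$\mathcal Kg=g(0)-\int_{-\tau}^\tau gH\,dt+\sum_j\omega_jg(t_j).$$

(ii) *We have $N_\lambda=k\lambda^{-\alpha}\big(\mu+d_\lambda(\lambda u)^{-\beta}\big)$, where $\mu=1+o(1)$ does not depend on $\lambda$, and $d_\lambda=O(1)$. For a fixed process satisfying* (1.2), *$d_\lambda=D+o(1)$.*

*Proof.* (i) Let $l_j$ be the Lagrange polynomials of the nodes $t_j$. As polynomials in $ut$, their coefficients have absolute sum at most $(2J)^{2J}\le\Lambda_n$. In particular,

$$\sup_{|t|\le\tau}|Ig(t)|\le\Lambda_n\max_j|g(t_j)|. \tag{3.8}$$

Take $\varrho=s$ in (3.7) and differentiate $p\le2J$ times at $x=0$. The Hermite polynomials satisfy $|\mathrm{He}_p(y)|\le(|y|+\sqrt p)^p$, and $u/s\le\ell$. Hence

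$$\Big|\int_{\mathbb R}(ut)^pH(t)\,dt-1_{\{p=0\}}\Big|\le\Lambda_ne^{-u^2/(2s^2)}\le\Lambda_ne^{-A}\le\varepsilon_nq .$$

Because $s\tau\ge\ell$, we also have $\int_{|t|>\tau}|ut|^p|H|\,dt\le e^{-\ell^2/3}$. So $\omega_j:=\int_{-\tau}^\tau l_jH\,dt-l_j(0)$ has the required properties.

(ii) Put $f(x):=\mathcal K[t\mapsto\cos tx]$. Since $\mathcal K$ annihilates polynomials of degree at most $2J$, Fubini's theorem gives

$$N_\lambda=T\int f(y/\lambda)\,\nu(dy)=T\int_0^\infty f'(x)\,\bar\nu(\lambda x)\,dx. \tag{3.9}$$

Absolute convergence of the last integral follows from the bounds below.

Let $p\in[\alpha_1,\alpha_2+\beta]$. By (i), $\mathcal K$ is a signed measure on $[-\tau,\tau]$ with total variation at most $c\ell^2$. Taylor's formula therefore gives $|f'(x)|\le c\ell^2\tau(\tau x)^{2J+1}$, so

$$\int_0^{u/\ell^3}|f'(x)|(x/u)^{-p}\,dx\le c\,\ell^{3p-2J}\to0 .$$

By (i) and (3.7), with $\Phi'$ the standard normal density,

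$$f'(x)=\frac1s\Big[\Phi'\Big(\frac{u-x}s\Big)-\Phi'\Big(\frac{u+x}s\Big)\Big]+O(\varepsilon_n/u).$$

On $x\ge u/\ell^3$ the weight $(x/u)^{-p}$ is at most $\Lambda_n$ and has integral at most $\Lambda_nu$. The error term thus contributes $O(\varepsilon_n)$. The main term is nonnegative. By (3.3), its mass is $1-O(\varepsilon_n)$ on $|x-u|\le\delta u$ and $O(\varepsilon_n)$ elsewhere.

It follows that $f'(x)(x/u)^{-p}dx$ is within $o(1)$, in total variation, of a probability measure on $[(1-\delta)u,(1+\delta)u]$. Insert (3.1) in (3.9), and use this fact with $p=\alpha$ and $p=\alpha+\beta$. ∎

**LEMMA 10.** *With $s_\lambda^2:=s^2-v/\lambda^2$,*

$$\hat N_\lambda-N_\lambda=E_Z\big[e_n(\lambda(u+s_\lambda Z));\ |Z|\le\delta u/s\big]+O(\varepsilon_n\sqrt k).$$

*Proof.* At the nodes, $|\Psi|\le v/(2u^2)\to0$, so both $\varphi_n$ and $\hat\varphi$ are close to $1$ there. Replacing $\hat\varphi$ by $\varphi_n$ adds a linear function to $\hat P$ and leaves $z$ unchanged. It does not change $\hat N_\lambda$, and we make this replacement.

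*Step 1: the polynomial $\hat P$.* Fix an integer $d>\alpha_2$, and put

$$\Psi_0(t):=-\tfrac12vt^2+Q(t),\qquad Q(t):=\sum_{p=3}^d\frac{(it)^p}{p!}\,\Delta\int_{|x|\le u}x^p\,\nu(dx).$$

For $|t|\le\tau$, (3.1) gives

$$|\Psi(t)-\Psi_0(t)|\le\Delta\int_{|x|\le u}|tx|^{d+1}\nu(dx)+\Delta\int_{|x|>u}t^2x^2\,\nu(dx)\le\Lambda_nq .$$

For large $n$ we have $\hat P-\Psi_0=I[\log\varphi_n-\Psi_0]$. Hence, by (3.8), (3.5), (3.2) and (3.6),

$$\sup_{|t|\le\tau}\big(|\hat P-\Psi_0|+|\hat P-\Psi|\big)\le\Lambda_n(q+n^{-1/2})=o(\eta). \tag{3.10}$$

*Step 2: linearization.* Let $z_0:=\varphi e^{-\hat P}-1$. By (3.10), $|z_0|\le\eta$, and so $\Psi=\hat P+z_0+R(z_0)$ exactly. The function $R$ is Lipschitz on all of $\mathbb C$, with constant $2\eta$. Therefore, however large $z$ may be,

$$\hat\Psi-\Psi=(z-z_0)(1+O(\eta))=(\varphi_n-\varphi)\,e^{-\Psi_0}\,(1+O(\eta))\qquad\text{on }[-\tau,\tau].$$

As a polynomial in $iut$, $Q$ has real coefficients bounded by $\Delta u^{-\alpha'}\int|x|^{\alpha'}d\nu\le cu^{2-\alpha'}$. By (3.2) they are of type $\varepsilon_n$, and $|Q|\le u^{-c}$ on $[-\tau,\tau]$. Also $\eta\ge cq\ge cu^{-\alpha}$. A fixed number of terms of the exponential series thus approximates $e^{-Q}$ to within $O(\eta)$. We obtain

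$$(\hat\Psi-\Psi)(t)=(\varphi_n-\varphi)(t)\,e^{vt^2/2}\Big[\sum_{p=0}^{d'}c_p(iut)^p+O(\eta)\Big], \tag{3.11}$$

where $d'$ is fixed, $c_0=1$, and the other $c_p$ are real and $O(\varepsilon_n)$.

*Step 3: Fourier inversion.* Apply $n\mathcal K$ to $(\hat\Psi-\Psi)(\cdot/\lambda)$, using Lemma 9(i). The value at $0$ vanishes, and the nodes contribute at most $\varepsilon_nq\sqrt{\ell n}$. Since $s^2\ge v$, we have $|H(t)|e^{vt^2/(2\lambda^2)}\le u$. So the $O(\eta)$ term in (3.11) contributes at most $c\,\eta\,u\tau\sqrt{\ell n}$. Both contributions are $O(\varepsilon_n\sqrt k)$.

In the remaining terms the integral may be extended to $\mathbb R$ at a cost of $O(ne^{-\ell^2/5})$, because $s_\lambda\tau\ge\ell/\sqrt2$. Let $g(x):=P(|x+s_\lambda Z|>u)$. By (3.7), the $p$th term is then

$$c_p\Big(\frac u\lambda\Big)^p\int g^{(p)}(y/\lambda)\,\mathcal E(dy)=c_p\Big(\frac u{\lambda s_\lambda}\Big)^pE_Z\big[\mathrm{He}_p(Z)\,\mathcal E(F_Z)\big],$$

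where $F_x:=\{y:|y/\lambda+s_\lambda x|>u\}$.

By (3.5) and Lemma 7(ii), $E_Z\,\mathcal E(F_Z)^2\le\Lambda_nk$. Since $u/s_\lambda\le2\ell$, the Cauchy–Schwarz inequality shows that the terms with $p\ge1$ are $O(\varepsilon_n\sqrt k)$. The same holds for the part of the term $p=0$ where $|Z|>\delta u/s$, as this event has probability at most $2e^{-\delta^2A}$. Finally, for $|x|\le\delta u/s$,

$$\mathcal E(F_x)+\mathcal E(F_{-x})=e_n(\lambda(u+s_\lambda x))+e_n(\lambda(u-s_\lambda x)).$$

The symmetry of $Z$ completes the proof. ∎

*Proof of Theorem* 1. Work on $\Omega_n$, and let $\bar\gamma(u):=N_1^{-1}\int_1^nN_\lambda\,d\lambda/\lambda$. By Lemma 9(ii),

$$\bar\gamma(u)=\gamma+B_n(u)u^{-\beta}+O(n^{-2}).$$

Here $B_n(u)=O(1)$, and under (1.2), $B_n(u)\to D(\frac1{\alpha+\beta}-\frac1\alpha)=B$, both uniformly in $u$. Moreover,

$$\hat\gamma(u)-\bar\gamma(u)=\frac1{\hat N_1}\Big[\int_1^n(\hat N_\lambda-N_\lambda)\frac{d\lambda}\lambda-\bar\gamma(u)(\hat N_1-N_1)\Big]. \tag{3.12}$$

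Lemmas 10 and 7(i), together with (3.5), give $|\hat N_\lambda-N_\lambda|\le c\sqrt{\ell k}\,\lambda^{-\alpha/2}+\varepsilon_n\sqrt k$. Thus $\hat N_1\sim k$, and uniformly in $u\in\mathcal U_n$,

$$\hat\gamma(u)=\gamma+B_n(u)u^{-\beta}+O\big(\sqrt{\ell/k(u)}\big). \tag{3.13}$$

Now let $k=k(u_n)$ and $q=k/n$, so that $k\to\infty$ and $q\to0$. By the quantile transform, $e_n(y)=\sqrt k\,\mathcal W_n(G(y)/q)$, where

$$\mathcal W_n(x):=k^{-1/2}\big(\#\{j:U_j<qx\}-kx\big)$$

and the $U_j$ are independent and uniform. We use the weighted limit theorem for the uniform tail empirical process (Einmahl, 1992). It states that $x^{-1/4}\mathcal W_n(x)$ converges weakly, in the supremum norm on $(0,2]$, to $x^{-1/4}\mathcal W(x)$, where $\mathcal W$ is a Brownian motion.

Apply Lemma 10 at $u=\hat u$. By Lemma 7(i), the arguments of $\mathcal W_n$ that occur are $\lambda^{-\alpha}(1+o_p(1))+O(\varepsilon_n)$, uniformly. Hence

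$$(\hat N_\lambda-N_\lambda)/\sqrt k=\mathcal W_n(\lambda^{-\alpha})+o_p(1)$$

uniformly for bounded $\lambda$. On all of $[1,n]$ the left side is bounded in modulus by $O_p(1)(\lambda^{-\alpha/4}+\varepsilon_n)$. So (3.12) yields

$$\sqrt k\,(\hat\gamma(\hat u)-\bar\gamma(\hat u))=\gamma\Big[\int_0^1\mathcal W_n(x)\frac{dx}x-\mathcal W_n(1)\Big]+o_p(1).$$

The bracket converges in law to a centered normal variable with variance $\int_0^1(1+\log x)^2dx=1$. ∎

*Proof of Theorem* 2. In this proof $u=u_\Delta$ and $q=k_\Delta/n$, and constants may depend on $L$ and $M$. We have

$$q=\Delta^{1-\alpha/2+o(1)},\qquad e^{-u^2/(2v)}=q^{1+o(1)},\qquad \log\Delta\asymp\ell .$$

Put $\xi=h/\sqrt{k_\Delta}$. By (2.1), $|\xi|\le T^{-c}$. All bounds below are uniform in $|h|\le M$.

*Step 1: the alternatives.* Let $d\ge2$ be the largest integer strictly below $\alpha$. Choose $x_0$ so that $\nu$ has more than $d$ support points in $\{1<|x|<x_0\}$. Put $\psi(x):=\gamma-\log(|x|/u)$, and define

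$$\frac{d\nu_\xi}{d\nu}(x):=\begin{cases}1,&|x|\le1,\\ 1+\pi_\xi(x),&1<|x|\le x_0,\\ e^{\xi\psi(x)},&|x|>x_0.\end{cases}$$

Here $\pi_\xi$ is the polynomial of degree at most $d$ for which

$$\int x^j\,(\nu_\xi-\nu)(dx)=0,\qquad j=0,\dots,d. \tag{3.14}$$

It exists because the Gram matrix of $1,x,\dots,x^d$ under $\nu$ on $\{1<|x|\le x_0\}$ is invertible. On that set $\pi_\xi=O(|\xi|\ell)=o(1)$ and $\partial_\xi\pi_\xi=O(\ell)$.

Let $L^h$ have Lévy measure $\nu_\xi$, and the mean and Brownian part of $L$. By (3.14) its variance is $\sigma^2$. For $x\ge x_0$, integration by parts gives

$$\bar\nu_\xi(x)=e^{\xi\gamma}u^\xi\Big[x^{-\xi}\bar\nu(x)-\xi\int_x^\infty y^{-\xi-1}\bar\nu(y)\,dy\Big]=C_\xi x^{-\alpha-\xi}\big(1+(D(x)+o(1))x^{-\beta}\big), \tag{3.15}$$

where $C_\xi=Ce^{\xi\gamma}u^\xi\alpha/(\alpha+\xi)\to C$ and the $o(1)$ is uniform in $x$. The last expression is also valid on $[1,x_0]$. Since $L$ is interior, $L^h\in\mathcal L$ for large $n$.

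*Step 2: the Fisher information.* From here on probabilities refer to $L^h$. The centered increment $Y$ has a positive density $p\le c\Delta^{-1/2}$, because $\sigma_0>0$. Its characteristic function is $\varphi(t)\exp(\Delta\int e^{itx}d(\nu_\xi-\nu))$, and $\xi\mapsto\nu_\xi-\nu$ is continuously differentiable in total variation. Writing a dot for $\partial_\xi$, we get $\dot p=\Delta\,p*\dot\nu_\xi$.

Let $\|g\|^2:=\int g^2/p$. We claim that

$$\|\dot p\|^2\le(\gamma^2+o(1))\,q. \tag{3.16}$$

Fix $\zeta\in(0,1/4)$. Write $\dot p=\dot p_1+\dot p_2+\dot p_3$, by restricting $\dot\nu_\xi$ to the zones

$$\mathcal Z_1=\{|x|\le\sqrt\Delta\},\qquad \mathcal Z_2=\{\sqrt\Delta<|x|\le(1-2\zeta)u\},\qquad \mathcal Z_3=\{|x|>(1-2\zeta)u\}.$$

*First zone.* The density $p$ is the convolution of the $N(0,\sigma_0^2\Delta)$ density $p_0$ with a probability measure. By the Cauchy–Schwarz inequality and a Gaussian integral,

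$$\|\dot p_1\|^2\le\Delta^2\int\frac{(p_0*\dot\nu_\xi|_{\mathcal Z_1})^2}{p_0}=\Delta^2\sum_{j\ge0}\frac{m_j^2}{j!\,(\sigma_0^2\Delta)^j},\qquad m_j:=\int_{\mathcal Z_1}x^j\,d\dot\nu_\xi .$$

For $j\le d$, (3.14) gives $m_j=-\int_{|x|>\sqrt\Delta}x^j\psi\,d\nu_\xi$. For $j>d$ we have $j\ge\alpha$, so $|m_j|\le\Delta^{(j-\alpha)/2}\int_{\mathcal Z_1}|x|^\alpha\,d|\dot\nu_\xi|$. In both cases $|m_j|\le c\ell^2\Delta^{(j-\alpha)/2}$, with $c$ independent of $j$. Hence $\|\dot p_1\|^2\le c\ell^4\Delta^{2-\alpha}=o(q)$.

*Third zone.* For $i=2,3$, let $\Sigma_i$ be the sum of $\psi(x)$ over the jumps $x\in\mathcal Z_i$ during $(0,\Delta]$. Mecke's formula (Last and Penrose, 2017, Chap. 4) gives

$$E[\Sigma_ig(Y)]=\Delta\int_{\mathcal Z_i}\psi(x)\,Eg(Y+x)\,\nu_\xi(dx)$$

for bounded $g$. Thus $\dot p_i(Y)/p(Y)=E[\Sigma_i\mid Y]$. By Jensen's inequality and (3.15),

$$\|\dot p_3\|^2\le\Delta\int_{\mathcal Z_3}\psi^2d\nu_\xi+\Big(\Delta\int_{\mathcal Z_3}\psi\,d\nu_\xi\Big)^2=q\Big[\int_{1-2\zeta}^\infty(\gamma-\log x)^2\alpha x^{-\alpha-1}dx+o(1)\Big].$$

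The last integral tends to $\gamma^2$ as $\zeta\to0$.

*Second zone.* We have $\Delta\int_{\mathcal Z_2}(|\psi|+\psi^2)\,d\nu_\xi\le q^{1+o(1)}$. Decompose $Y=V+W-m$ as before, with $w=u/\ell^2$. A large jump occurs with probability at most $q^{1+o(1)}$, and $m=o(u)$. So (3.4) gives $P(|Y|>\zeta u)\le\Delta^{-c}$, with $c$ depending on $\zeta$. By Jensen's inequality and Mecke's formula for one and two points,

$$\int_{|y|>(1-\zeta)u}\frac{\dot p_2^2}p\le E\big[\Sigma_2^2;\,|Y|>(1-\zeta)u\big]\le q^{1+o(1)}P(|Y|>\zeta u)+q^{2+o(1)}=o(q).$$

For the remaining $y$ we need a lower bound on $p$. Let $p_V$ be the density of $V$, and let $\Gamma(x)=\log Ee^{xV}$. Since $w\to\infty$ and $wu/v\to0$, we have $\Gamma''(x)=(1+o(1))v$ for $|x|\le2u/v$. Given $|y|\le u$, choose $x$ with $\Gamma'(x)=y$. Then

$$xy-\Gamma(x)=(1+o(1))\,y^2/(2v).$$

The tilted density $y'\mapsto e^{xy'-\Gamma(x)}p_V(y')$ is the convolution of $p_0$ with a law that has mean $y$ and variance at most $2v$. By Jensen's inequality, its value at $y$ is at least $c\Delta^{-1/2}$. Since $p(y)\ge\frac12p_V(y+m)$ and $(1-\zeta)^2<1-\zeta$, it follows that

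$$\inf_{|y|\le(1-\zeta)u}p(y)\ge\Delta^{-1/2}q^{1-\zeta}$$

for large $n$. Also $\int|\dot p_2|\le q^{1+o(1)}$ and $\sup|\dot p_2|\le\Delta^{-1/2}q^{1+o(1)}$. Therefore

$$\int_{|y|\le(1-\zeta)u}\frac{\dot p_2^2}p\le q^{1+\zeta+o(1)}=o(q).$$

The triangle inequality, followed by $\zeta\to0$, proves (3.16).

*Step 3: the risk bound.* By (3.16), the information about $h$ in $n$ observations is at most $\gamma^2+o(1)$. Give $h$ the prior density $M^{-1}\cos^2(\pi h/(2M))$ on $[-M,M]$, whose information is $\pi^2/M^2$. The derivative of $\sqrt{k_\Delta}\,\gamma_h$ in $h$ is $-\gamma^2+o(1)$. The van Trees inequality (Gill and Levit, 1995) therefore bounds the Bayes risk for the loss $k_\Delta(\tilde\gamma-\gamma_h)^2$ from below by

$$\frac{\gamma^4}{\gamma^2+\pi^2/M^2}+o(1).$$

Apply this to the projection of $\tilde\gamma$ onto the range of $\gamma_h$. The loss of the projection is no larger than that of $\tilde\gamma$. It is also at most $(4\gamma^4+o(1))M^2<M^2$. This gives the theorem. ∎

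*Proof of Corollary* 3. For the upper bound take $u=\max\{T^{1/(\alpha+2\beta)},\,2\sqrt{K\Delta\log T}\}$. Uniformly over $\mathcal L_n$ we have $k(u)\asymp\kappa_n\ge T^c$, $q\le cu^{2-\alpha_1}\le T^{-c}$ and $u^2/(2v)\ge2\ell$. Hence $u\in\mathcal U_n$. Since $u^{-\beta}\le\kappa_n^{-1/2}$, Theorem 1 gives the upper bound.

If $\theta>0$, Theorem 2 with $M=1$ gives the lower bound with $\kappa_n$ replaced by its second term. If $\theta=0$, that term is eventually not the minimum.

For the first term we use the two-point argument of Hall and Welsh (1984). Start from the interior member, and let $u=T^{1/(\alpha+2\beta)}$ and $\xi=c_0u^{-\beta}$. Multiply the intensity of the jumps with $|x|>u$ by $(|x|/u)^{-\xi}$, and leave the rest of the process unchanged.

For $x\ge u$ the new tail has the form (3.15), with constant $C'=Cu^\xi\alpha/(\alpha+\xi)$. For $1\le x<u$ it equals $\bar\nu(x)+O(\xi u^{-\alpha})$, while

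$$C'x^{-\alpha-\xi}=Cx^{-\alpha}\big(1+O(\xi(1+\log(u/x)))\big)=Cx^{-\alpha}\big(1+O(c_0x^{-\beta})\big).$$

For small $c_0$ the new process therefore lies in $\mathcal L_n$. The Hellinger affinity of the two Poisson processes of jumps on $[0,T]$ is

$$\exp\Big(-\frac T2\int_{|x|>u}\big(1-(|x|/u)^{-\xi/2}\big)^2d\nu\Big)\ge e^{-c\xi^2k(u)}\ge c.$$

The sum of the error probabilities of any test between the two processes is thus bounded away from zero. Their values of $\gamma$ differ by at least $cT^{-\beta/(\alpha+2\beta)}$. ∎

*Proof of Theorem* 4. The function $u^2/(2v)-\log(1/q(u))$ is increasing for $u^2>\alpha v$. So $\mathcal U_n$ is an interval $[u_-,u_+]$. It contains $\max\{(C\Delta e^{\sqrt\ell})^{1/\alpha},2\sqrt{v\ell}\}$, and $u_-\ge\sqrt v$. Hence $u_-=T^{\theta/2+o(1)}$. Also $k(u_+)=e^{\sqrt\ell}$, so $u_+=T^{1/\alpha+o(1)}$.

Work on $\Omega_n$. By (3.6), $\hat u_+\le u_+$ and $\hat u_+\asymp u_+$. At $u_-$, either $k(u_-)=ne^{-\sqrt\ell}$ or the last condition in (2.2) is an equality. In both cases $u_-$ satisfies (2.5), so $\hat u_-\ge u_-$. Any $u\in\mathcal U_n$ that satisfies (2.5) has

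$$q(u)\ge\tfrac13e^{-\sqrt\ell}\qquad\text{or}\qquad \frac{u^2}{2v}=\log\frac1{q(u)}+O(\ell^{3/4}).$$

Hence $\hat u_-=T^{\theta/2+o(1)}$.

If $\theta>0$, the first alternative is impossible, since $q(u)\le c\Delta^{1-\alpha/2}$. The second gives $u^2/v=O(\ell)$, and then $u^2/(2v)=(\alpha/2-1)\log\Delta+O(\ell^{3/4})$. Thus

$$\hat u_-\sim u_-\sim u_\Delta\qquad(\theta>0). \tag{3.17}$$

In every case $[\hat u_-,\hat u_+]\subset\mathcal U_n$, so (3.13) holds throughout the search. Put $\chi=\beta+\alpha/2=1/\theta_*$.

(ii) On $\mathcal U_n$ we have $\sqrt{k(u)}\,u^{-\beta}\le T^{(1-\chi\theta)/2+o(1)}\to0$. By (3.13), $S=O(\sqrt\ell)$ on the whole search range, so $\hat u=\hat u_-$. Now apply (3.17) and Theorem 1.

(i) Under (1.2), (3.13) gives, uniformly,

$$S(u)=(1+o(1))(u_*/u)^\chi+O(\sqrt\ell),\qquad u_*^\chi:=\alpha|B|(1-2^{-\beta})\sqrt{CT}. \tag{3.18}$$

Since $\theta<\theta_*$, the points $u_*\ell^{-i/\chi}$ lie inside the search range, at a distance of a power of $T$ from its ends. Therefore $\hat u_i\sim u_*\ell^{-i/\chi}$. It follows that $\hat\alpha\to\alpha$, $\hat\beta\to\beta$ and $\hat u_1^2/\hat u_2\sim u_*$. Since

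$$(u_0/u_*)^{\alpha+2\beta}=\frac{2\beta}{\alpha(1-2^{-\beta})^2},$$

we obtain $\hat u\sim u_0$, and in particular $\hat u\in\mathcal U_n$. Theorem 1 applies, and $\sqrt{k_0}\,Bu_0^{-\beta}=b$.

(iii) If the set defining $\hat u_2$ is nonempty, (3.18) again gives $\hat u_i\sim u_*\ell^{-i/\chi}$. Then $\hat u\sim u_0$ and $\hat u\in\mathcal U_n$. If the set is empty, then $\hat u=\hat u_-\sim u_\Delta$ and $S(\hat u)<\ell^2$, so (3.18) gives $\hat u^{-\beta}=O(\ell^2k_\Delta^{-1/2})$. In either case (3.13) yields the claim. ∎

*Proof of Corollary* 5. Apply Theorem 4(ii) along any sequence $L^{h_n}$ with $|h_n|\le M$. The value of $k_\Delta$ for $L^{h_n}$ is asymptotic to that for $L$. The loss is bounded and continuous, so the risk tends to $E\min\{\gamma^2Z^2,M^2\}\le\gamma^2$. ∎

*Proof of Proposition* 6. Let $u=u_n$ and $\vartheta=v/u^2$. By symmetry, $X_j=Y_j$ and $m=0$. We refine the proof of Lemma 7(i).

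Since $q/\vartheta\le cu^{2-\alpha}$, we have $\Lambda_nq\le\varepsilon_n\vartheta$. Moreover,

$$P(|V|>u)\le\varepsilon_nq\vartheta,\qquad P(|V|>\delta u)\le\varepsilon_n\vartheta .$$

If $\vartheta\ge\ell^{-2}$, these follow from (3.3). Otherwise $A\ge\ell^2/8$, and both probabilities are smaller than every power of $1/n$, whereas $\vartheta\ge q\ge1/n$. Also $EV^2\sim v$ and $EV^4\le3v^2+w^2v$, so $E[V^2;|V|\le\delta u]\sim v$.

For $y\ge u$ and $|V|\le\delta u$, symmetry gives

$$\nu\{x:|x+V|>y\}=\tfrac12\big(\bar\nu(y-V)+\bar\nu(y+V)\big).$$

Expanding the power in (3.1), we obtain, uniformly in $y\ge u$,

$$G(y)=q(y)\Big[1+\Big(\frac{\alpha(\alpha+1)}2+o(1)\Big)\frac v{y^2}+O(y^{-\beta})\Big]+O(\varepsilon_nq\vartheta).$$

Consequently

$$b_n:=\frac1{G(u)}\int_u^{nu}G(y)\frac{dy}y-\gamma=-\Big(\frac{\alpha+1}{\alpha+2}+o(1)\Big)\frac v{u^2}+O(u^{-\beta}).$$

With probability tending to one, no $|X_j|$ exceeds $nu$. The last part of the proof of Theorem 1, with actual counts in place of $\hat N_\lambda$, then gives

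$$\gamma^H(u)-\gamma=b_n+\gamma Z_n/\sqrt{k(u)},\qquad Z_n\xrightarrow{d}N(0,1).$$

Let $u_H=(T\Delta^2)^{1/(\alpha+4)}$, so that

$$k(u_H)^{-1/2}\asymp v/u_H^2\asymp(\Delta^{\alpha/2}/T)^{2/(\alpha+4)}.$$

For $u\ge u_H$, the normal term gives the lower bound, whatever the value of $b_n$.

For $u<u_H$, we have $\Delta u^{\beta-2}\to\infty$. This is clear if $\beta>2$. If $\beta\le2$, it follows from $\Delta u_H^{\beta-2}\to\infty$, which the condition on $\theta$ guarantees. Hence $b_n\le-cv/u_H^2$, and $P(Z_n\le0)\to1/2$ gives the bound.

Finally, the condition on $\theta$ and (2.1) imply

$$\frac{2-\alpha\theta}{\alpha+4}<\min\Big\{\frac\beta{\alpha+2\beta},\frac{2-\alpha\theta}4\Big\},$$

which is the last assertion. ∎

## 4. AN EXAMPLE AND LIMITATIONS

Let $L$ be a Brownian motion plus a compound Poisson process whose jumps are Student-$t$ with three degrees of freedom. Then $\alpha=3$, $\beta=2$ and $\theta_*=2/7$. This index is close to the values that Danielsson *et al.* (2001) report for asset returns. Table I lists the exponents $e$ for which the error is of order $T^{-e+o(1)}$, as given by (1.4), Theorem 4 and Proposition 6.

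**TABLE I.** Rate exponents for $\alpha=3$, $\beta=2$, $\Delta=T^\theta$

| $\theta$ | Hill, all jumps observed | $\hat\gamma(\hat u)$, increments only | Hill, increments only (at best) |
|---|---|---|---|
| 1/7 | 0.286 | 0.286 | 0.224 |
| 1/4 | 0.286 | 0.286 | 0.179 |
| 1/3 | 0.286 | 0.250 | 0.143 |
| 1/2 | 0.286 | 0.125 | 0.071 |

The results are asymptotic, and we report no simulations. The auxiliary sequences in Section 2 were chosen for the proofs and would need calibration in finite samples. The model has independent increments, so it excludes volatility clustering. We treat only the two-sided tail and only $\alpha>2$. For $\theta<\theta_*$, Theorem 4 matches the constant of the optimally tuned Hill estimator on the complete record. Optimality of the constant among all estimators is proved only for $\theta>\theta_*$, at processes with a Brownian part.
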